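\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\calX}{{\cal X}}
\newcommand{\calU}{{\cal U}}
\newcommand{\calF}{{\cal F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\LF}{\mathrm{LF}}
\newcommand{\LZ}{\mathrm{LZ}}
\allowdisplaybreaks

\begin{document}
\title{On a Lempel--Ziv Counterpart of the R\'enyi Entropy\\ for Individual Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an individual--sequence counterpart of the R\'enyi entropy of order $1/(1+\lambda)$, $\lambda>0$. It is the root $R$ of the equation $\sum_k c_k^{1+\lambda}2^{-\lambda Rk}=c$, where $c$ is the number of Lempel--Ziv (LZ78) phrases and $c_k$ is the number of those of length $k$. An encoder is judged by the least channel rate at which the empirical cumulant generating function of its excess bits per LZ78 phrase is non--positive. Up to vanishing terms, the root is a lower bound for finite--state encoders on every sequence, and for any causal phrase encoder on most sequences with a given set of phrases. It is attained on every sequence by one algorithm that does not depend on $\lambda$. The LZ78 algorithm itself is in general suboptimal: for $\lambda<1$, it attains in the limit superior the quantity of order $1-\lambda$. For every stationary ergodic source of positive entropy rate, the limit superior of the root is almost surely at most the upper R\'enyi entropy rate. The root converges to this rate under a further decoupling condition, which holds for all irreducible hidden Markov sources, whereas no function of the data does so for all ergodic sources. The coding theorem and the convergence extend to coding with side information, where the limit is Arimoto's conditional entropy rate.

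\medskip\noindent
{\bf Index Terms} Individual sequences, R\'enyi entropy, Lempel--Ziv algorithm, finite--state machines, cumulant generating function, buffer overflow, side information.
\end{abstract}

\section{Introduction}

The theory of Ziv and Lempel \cite{ZL78} gives the Shannon entropy a meaning for a single deterministic sequence. It rests on three facts about the number $c$ of phrases in the incremental parsing of a sequence of length $n$. First, $(c\log c)/n$ is essentially a lower bound on the compression ratio of every finite--state (FS) encoder. Second, this bound is attained by one universal algorithm, LZ78. Third, when the sequence is emitted by a stationary ergodic source, $(c\log c)/n$ converges almost surely to the entropy rate.

In the probabilistic theory, the Shannon entropy belongs to a family of operational quantities. Campbell \cite{Campbell65} showed that when the expected code length is replaced by its cumulant generating function (CGF), with a parameter $\lambda>0$, the optimum becomes the R\'enyi entropy of order $1/(1+\lambda)$. For a memoryless source, this is also the channel rate needed if a buffer of $B$ bits, placed between the encoder and the channel, is to overflow with probability of the exponential order of $2^{-\lambda B}$ \cite{Jelinek68}, \cite{Wyner74}.

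Merhav \cite{Merhav16} asked for the individual--sequence counterpart of this family, and examined two kinds of empirical CGFs. For blocks of a fixed length, he obtained lower bounds in terms of the empirical R\'enyi entropy of the blocks and in terms of their phrase counts. These depend on the choice of a block length. For the variable--length phrases of the incremental parsing, he obtained matching bounds with no such parameter. There, however, the answer is $(c\log c)/n$ for every $\lambda$, it is attained by LZ78, and the R\'enyi entropy disappears. With side information, he obtained a measure that depends on $\lambda$, but its probabilistic meaning was not identified. A later study of guessing individual sequences \cite{Merhav20} also leads to the ordinary compressibility. The question thus remains whether the three facts above have a R\'enyi version.

We show that they do, and that the R\'enyi entropy is carried by the {\it lengths} of the phrases. The variable--length criterion of \cite{Merhav16} credits every phrase with the average length $n/c$. But a codeword of $\log c$ bits is harmless when it describes a long phrase, and it fills the buffer when it describes a short one. We therefore credit every phrase with its own length, and call the resulting figure of merit the {\it effective rate}. Its optimum is the root $R=\rho_\lambda(x^n)$ of
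\begin{equation}
\label{main}
\sum_{k\ge1}c_k^{1+\lambda}\,2^{-\lambda Rk}=c,
\end{equation}
where $c_k$ is the number of phrases of length $k$. More specifically, we prove the following.

\begin{enumerate}
\item Up to vanishing terms, $\rho_\lambda(x^n)$ is a lower bound on the effective rate of every information lossless encoder with $n^{o(1)}$ states, on every sequence. It is also a lower bound for any causal phrase encoder, with unlimited memory, on all but a fraction $2/c$ of the sequences having the same phrases. One algorithm attains it for all sequences and all $\lambda$ (Theorems 1--3).
\item For every infinite sequence and every $\lambda<1$, the effective rate of LZ78 has the same limit superior as $\rho_{\lambda/(1-\lambda)}$ (Theorem 4). In particular, LZ78 is strictly suboptimal for every non--uniform memoryless source of full support.
\item For every stationary ergodic source of positive entropy rate, $\limsup_n\rho_\lambda(X^n)$ is almost surely at most the upper R\'enyi entropy rate. Under an additional decoupling condition, satisfied by all irreducible hidden Markov sources, $\rho_\lambda(X^n)$ converges to that rate. Some condition is unavoidable, whatever function of the data is used (Theorems 5 and 6). Under a stronger, two--sided condition, the same rate is the exact threshold for the exponential moment of the backlog accumulated from phrase to phrase (Theorem 7).
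\item The coding theorem and the convergence extend to coding with side information, the limit being Arimoto's conditional entropy rate. For irreducible hidden Markov sources of positive entropy rate, the parsing determines the R\'enyi entropy rates of all positive orders. For memoryless pairs of positive entropy, we also find the limit of the conditional measure of \cite{Merhav16} (Theorems 8 and 9).
\end{enumerate}

Several ingredients are known. The effective rate is an empirical form of the effective bandwidth \cite{Kelly96}, and buffer overflow with variable--length phrases was studied for known memoryless sources in \cite{JS72}. The optimal algorithm is, in substance, the conditional Lempel--Ziv scheme of \cite{Ziv85} (see also \cite{UK03}), which turns out to be useful even when the side information is constant. The sets of sequences with the same phrases are Seroussi's universal type classes \cite{Seroussi06}. It is also known that LZ78, started afresh on each block, is exponentially optimal for suitable probabilistic sources \cite{Merhav91}, \cite{MC20}. This does not conflict with item 2: there the dictionary adapts to the atypical block, while here it has been shaped by the typical past.

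For a memoryless source without side information, the convergence in item 3 is what one would expect from the profiles of digital search trees and Tunstall trees \cite{Pittel85}, \cite{DS11}, \cite{DRS10}; see \cite{JST01} for the typical phrase length of a Markov source. R\'enyi entropies also govern the large deviations of return times \cite{CR}. Our decoupling condition is a time--reversed form of the one introduced in \cite{CJPS19}, and its use through repeated trials follows waiting--time arguments such as those in \cite{CR}, \cite{BGPR}. To the best of our knowledge, the measure (\ref{main}), its coding theorem, and the almost sure limit theorems proved here for the incremental parsing are new.

The outline is as follows. Section 2 formulates the problem and presents the results without side information. Section 3 adds side information and proves the convergence theorems in that generality. Section 4 is a summary.

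\section{Problem Formulation and Main Results}

Let $x^n=(x_1,\ldots,x_n)$ be a sequence over an alphabet $\calX$ of finite size $\alpha\ge2$. Logarithms are to the base 2. As in \cite{ZL78}, an $s$--state encoder produces binary words $y_t=f(z_t,x_t)$, possibly empty, while its state evolves by $z_{t+1}=g(z_t,x_t)$ in a set of size $s$. It is {\it information lossless} (IL) if any input string is determined by the initial state, the concatenated output and the final state.

The incremental parsing cuts $x^n$ into phrases, each being the shortest string that is not an earlier phrase. We discard the incomplete last phrase, if there is one, and denote the lengths of the others by $\ell_1,\ldots,\ell_c$. Since $\ell_i\le i$, the quantities $\log c$ and $\log n$ are of the same order. Deleting the last letter of a phrase gives its {\it parent}, which is an earlier phrase or the empty string.

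Let $L_i$ be the number of bits emitted by an encoder $E$ during the $i$--th phrase. A channel of rate $R$ carries $R\ell_i$ bits in that time. For $\lambda>0$, let
\begin{equation}
M_E(R)=\sum_{i=1}^c2^{\lambda(L_i-R\ell_i)},
\end{equation}
and define the {\it effective rate} $R_\lambda(E,x^n)$ as the unique root of $M_E(R)=c$. It is the least $R$ for which the empirical CGF of the excess $L_i-R\ell_i$ is non--positive. By Jensen's inequality, it is non--decreasing in $\lambda$, and as $\lambda\to0$ it tends to the compression ratio $\sum_iL_i/\sum_i\ell_i$. For blocks of equal length, the same definition gives exactly the fixed--to--variable CGF of \cite{Merhav16}. The variable--to--variable CGF of \cite{Merhav16} results if each $\ell_i$ is replaced by $n/c$.

The phrases of a given length form a {\it class}. In Section 3 the classes will be refined by side information. So that the proofs need not be repeated, we label the classes by strings $u$ over an alphabet $\calU$ of size $\beta$, where $|u|$ is the length of the phrases in the class and $c_u$ is their number. In the present section $\beta=1$, so that $u$ is just a length written in unary. The proofs use the facts that there are at most $\beta^k$ classes of length $k$, that $c_u\le\alpha^{|u|}$, and that a string is the parent of at most $\alpha\beta$ phrases. Summing over non--empty $u$, let
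\begin{equation}
Z(R)=\sum_uc_u^{1+\lambda}2^{-\lambda R|u|},\qquad
Z^{\pm}(R)=\sum_u|u|^{\pm2\lambda}c_u^{1+\lambda}2^{-\lambda R|u|}.
\end{equation}
These functions decrease in $R$, and $Z^-\le Z\le Z^+$. We define $\rho_\lambda(x^n)$ as the root of $Z(R)=c$, which is eq.\ (\ref{main}). It is non--negative because $Z(0)\ge c$. As $\lambda\to0$, it tends to $\sum_kc_k\log c_k/\sum_kkc_k$, which is $(c\log c)/n$ up to $O(\log\log n/\log n)$.

The following lemma shows that the root is insensitive to moderate factors.

\begin{lemma}
Write $\rho=\rho_\lambda(x^n)$, let $K\ge1$, and put
\[
k_0=\frac{\log c}{2\log(2\beta\alpha^{1+\lambda})},\qquad
\epsilon(K)=\frac{\log K+2\lambda\log k_0}{\lambda k_0}.
\]
If $k_0\ge3$, then
\begin{equation}
Z^+(\rho+\epsilon(K))\le\frac cK+k_0^{2\lambda}\sqrt c,\qquad
Z^-(\rho-\epsilon(K))\ge\frac{Kc}{2}.
\end{equation}
\end{lemma}

\noindent{\it Proof.}
The classes with $|u|\le k_0$ contribute at most $k_0(\beta\alpha^{1+\lambda})^{k_0}\le\sqrt c$ to $Z(\rho)$. The others therefore contribute between $c/2$ and $c$. Since $k^{1/k}$ decreases for $k\ge3$, every $k>k_0$ satisfies $2^{\lambda\epsilon(K)k}=(Kk_0^{2\lambda})^{k/k_0}\ge Kk^{2\lambda}$. Both bounds now follow by comparing with $Z(\rho)$ term by term. $\Box$

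\medskip
Taking $K$ to be a small power of $c$, we see that for each $\delta>0$ there is an $\eta\in(0,1)$, depending only on $\delta,\alpha,\beta,\lambda$, such that for all large $c$,
\begin{equation}
\label{gap}
Z^+(\rho+\delta)\le c^{1-\eta},\qquad Z^-(\rho-\delta)\ge c^{1+\eta}.
\end{equation}
In particular, along any infinite sequence,
\begin{equation}
\label{crit}
Z(R)\le c^{1+o(1)}\quad\Longrightarrow\quad\limsup_{n\to\infty}\rho_\lambda(x^n)\le R.
\end{equation}

\subsection{A Coding Theorem for Individual Sequences}

In this subsection, the constants implied by $O(\cdot)$ depend only on $\alpha$, $\beta$ and $\lambda$, and $n$ is large in terms of these. We begin with the converse for FS encoders.

\begin{theorem}
For every $x^n$, every IL encoder $E$ with $s$ states, and every $R$,
\begin{equation}
\label{fsconv}
M_E(R)\ge\frac{Z(R)}{2(4s^2)^\lambda}.
\end{equation}
Consequently,
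\[
R_\lambda(E,x^n)\ge\rho_\lambda(x^n)-O\left(\frac{\log s+\log\log n}{\log n}\right).
\]
\end{theorem}

This also bounds a quantity that involves no parsing. If the encoder feeds a buffer that is drained at $R$ bits per letter, then the buffer content $B_t$ at the end of the $i$--th phrase is at least $L_i-R\ell_i$. Hence the right--hand side of (\ref{fsconv}) is a lower bound on $\sum_{t\le n}2^{\lambda B_t}$ as well.

\medskip\noindent{\it Proof.}
We use the counting argument of \cite{ZL78} within each class. For any $b>0$, fewer than $2b$ binary strings $y$ satisfy $2^{|y|}<b$. A member of a given class is determined by its output and by two states, so fewer than $2bs^2$ members have $2^{L_i}<b$. Taking $b=c_u/(4s^2)$, we find that at least half of the members of class $u$ have $2^{L_i}\ge c_u/(4s^2)$. Summing over the classes gives (\ref{fsconv}). Lemma 1 with $K=4(4s^2)^\lambda$ then gives $M_E(\rho-\epsilon(K))\ge c$. $\Box$

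\medskip
For the direct part, consider the {\it length--first} (LF) encoder. It first sends the length $k$ of the phrase, using the Elias code of $2\lfloor\log k\rfloor+1$ bits. The decoder then knows the class of the parent. If this class has $m$ members so far, the encoder specifies the parent and the last letter together with $\lceil\log(\alpha m)\rceil$ bits. The empty string is regarded as a class with one member. The encoder works in one pass and depends on neither $\lambda$ nor $R$.

\begin{theorem}
For every $x^n$, every $\lambda>0$ and every $R\ge0$,
\begin{equation}
\label{direct}
M_{\LF}(R)\le\alpha\beta(16\alpha)^\lambda\,[1+Z^+(R)].
\end{equation}
Consequently,
\[
R_\lambda(\LF,x^n)\le\rho_\lambda(x^n)+O\left(\frac{\log\log n}{\log n}\right).
\]
\end{theorem}

\noindent{\it Proof.}
A phrase whose parent is in class $u$ has length $|u|+1$ and satisfies $2^{L_i}\le4\alpha(|u|+1)^2c_u$. There are at most $\alpha\beta c_u$ such phrases. Thus the empty class contributes at most $\alpha\beta(4\alpha)^\lambda$ to $M_{\LF}(R)$. For any other class, $|u|+1\le2|u|$, and so the contribution is at most $\alpha\beta(16\alpha)^\lambda|u|^{2\lambda}c_u^{1+\lambda}2^{-\lambda R|u|}$. This proves (\ref{direct}). Lemma 1 with $K=2\alpha\beta(16\alpha)^\lambda$ gives $M_{\LF}(\rho+\epsilon(K))\le c/2+o(c)\le c$. $\Box$

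\medskip
The LF encoder has many more states than Theorem 1 can accommodate. We close this gap by a converse for a family of encoders that contains it. A {\it causal phrase encoder} assigns to each phrase a binary string, which is an arbitrary function of that phrase and of the sequence of earlier phrases. The only requirement is that, given the earlier phrases, distinct possible next phrases of the same class receive distinct strings. For $x^n$ ending with a complete phrase, let $T(x^n)$ be its universal type class \cite{Seroussi06}, i.e., the set of sequences of length $n$ with the same set of phrases. The function $\rho_\lambda$ is constant on $T(x^n)$.

\begin{theorem}
Let $x^n$ consist of $c\ge2$ complete phrases, and let $E$ be any causal phrase encoder, possibly designed for this set of phrases. For all but a fraction $2/c$ of the sequences $\tilde x^n\in T(x^n)$,
\[
R_\lambda(E,\tilde x^n)\ge\rho_\lambda(x^n)-O\left(\frac{\log\log n}{\log n}\right).
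\]
The exceptional set does not depend on $\lambda$.
\end{theorem}

By Theorems 2 and 3, $\rho_\lambda$ is the minimax effective rate of causal phrase encoders over each universal type class, up to $O(\log\log n/\log n)$. Unlimited memory, knowledge of the dictionary and knowledge of $\lambda$ yield no more than this.

\medskip\noindent{\it Proof.}
The members of $T(x^n)$ correspond one--to--one to the orderings of the phrases in which each phrase comes after its parent. Let $d(v)$ be the number of phrases having $v$ as a prefix, including $v$ itself. We generate an ordering in continuous time. The empty string is present at time zero, and each phrase $v$ arrives after its parent with an independent exponential delay of rate $d(v)$. Call a phrase {\it available} if its parent has arrived and it has not. The rates of the available phrases always add up to the number of phrases yet to arrive. Hence every admissible ordering has probability $\prod_vd(v)/c!$, and the resulting sequence is uniform on $T(x^n)$.

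Let $\Lambda=2\log c$. With probability at least $1-ce^{-\Lambda}\ge1-1/c$, the delay of every $v$ is at most $\Lambda/d(v)$. Call this event $G$.

Fix a class $u$ with $c_u\ge1$ and length $k$. The values of $d$ fall into at most $1+\log c\le\Lambda$ dyadic ranges. So the class has a subset $A$, of size $a\ge c_u/\Lambda$, on which $d_0\le d(v)<2d_0$ for some $d_0$. The prefixes of a phrase have larger values of $d$, and therefore, on $G$, all of $A$ arrives by the time $t_0=k\Lambda/d_0$.

Let $b=a/(32k\Lambda)$, and call a codeword $y$ {\it short} if $2^{|y|}<b$. Let $N$ be the number of members of $A$ that arrive by time $t_0$ and receive a short codeword. If $b\le1$, then $N=0$. Otherwise $a>32\Lambda$. At any moment, whatever the history, fewer than $2b$ available members of $A$ would receive a short codeword if they arrived next. Such arrivals thus have intensity at most $4bd_0$, and $N$ is stochastically dominated by a Poisson variable of mean $4bd_0t_0=a/8$. Hence
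\[
\Pr\{N\ge a/2\}\le2^{-a/2}\,\bE\{2^N\}\le2^{-a/2}e^{a/8}\le e^{-a/5}\le c^{-2}.
\]
There are at most $c$ non--empty classes. With probability at least $1-2/c$, then, each of them has at least $a/2$ members with $2^{L_i}\ge b$, for its own values of $a$ and $b$. In that case, for all $\lambda$ and $R$,
\[
M_E(R)\ge\sum_u\frac{c_u}{2\Lambda}\left(\frac{c_u}{32|u|\Lambda^2}\right)^\lambda2^{-\lambda R|u|}
\ge\frac{Z^-(R)}{2\Lambda(32\Lambda^2)^\lambda}.
\]
Lemma 1 with $K=4\Lambda(32\Lambda^2)^\lambda$ completes the proof. $\Box$

\subsection{The Effective Rate of the LZ78 Algorithm}

The LZ78 algorithm spends $L_i=\lceil\log(\alpha i)\rceil$ bits on the $i$--th phrase, however short it is. Its performance is also given by (\ref{main}), but with a larger parameter.

\begin{theorem}
For every infinite sequence and every $0<\lambda<1$,
\[
\limsup_{n\to\infty}R_\lambda(\LZ,x^n)=\limsup_{n\to\infty}\rho_{\lambda/(1-\lambda)}(x^n).
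\]
\end{theorem}

The parameter $\lambda/(1-\lambda)$ corresponds to the R\'enyi order $1-\lambda$, which is smaller than $1/(1+\lambda)$. By Theorem 5 below, LZ78 is therefore strictly suboptimal on almost every realization of a non--uniform memoryless source of full support. Letting $\lambda\uparrow1$ and using monotonicity, we also see that for $\lambda\ge1$, the limit superior of its effective rate on such a source is at least $\log\alpha$. For example, take a binary source with $P(1)=0.1$, and $\lambda=1$. The entropy is about $0.47$ bits, the LF encoder needs a rate of $\log1.6\approx0.68$, and LZ78 needs at least $1$.

\medskip\noindent{\it Proof.}
Let $\mu=\lambda/(1-\lambda)$, let $Z_\mu$ denote the function $Z$ with parameter $\mu$, and let
\[
Y(R)=\sum_{i=1}^c2^{-\lambda R\ell_i}=\sum_kc_k2^{-\lambda Rk}.
\]
Since $Z_\mu(R)=\sum_k(c_k2^{-\lambda Rk})^{1/(1-\lambda)}$, the quantity $Z_\mu(R)^{1-\lambda}$ lies between the largest term of the last sum and the whole of it. Thus, for $\delta>0$,
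\begin{equation}
\label{YZ}
Z_\mu(R)^{1-\lambda}\le Y(R),\qquad
Y(R+\delta)\le\frac{Z_\mu(R)^{1-\lambda}}{2^{\lambda\delta}-1}.
\end{equation}

If $R>\limsup_n\rho_\mu(x^n)$, then $Z_\mu(R)=o(c)$ by (\ref{gap}). It follows that $M_{\LZ}(R+\delta)\le(2\alpha c)^\lambda Y(R+\delta)=o(c)$, and so the effective rate is eventually below $R+\delta$.

Conversely, suppose that $M_{\LZ}(R)=O(c)$, as is the case when $R>\limsup_nR_\lambda(\LZ,x^n)$. Since $2^{L_i}\ge i$, the phrases with $2^r\le i<2^{r+1}$ contribute $O(2^{r(1-\lambda)})$ to $Y(R)$. Summing over $r\le\log c$ gives $Y(R)=O(c^{1-\lambda})$. By (\ref{YZ}), $Z_\mu(R)=O(c)$, and by (\ref{crit}), $\limsup_n\rho_\mu(x^n)\le R$. $\Box$

\subsection{Stationary Sources and the R\'enyi Entropy Rate}

Now let the sequence be drawn from a stationary source $P$. Its upper R\'enyi entropy rate of order $q>0$, $q\ne1$, is
\begin{equation}
\label{renyi}
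H_q=\limsup_{k\to\infty}\frac1{(1-q)k}\log\sum_{w\in\calX^k}P(w)^q.
\end{equation}
We shall use the following form of selective lower decoupling \cite{CJPS19}.

\medskip\noindent{\bf Condition (D).}
There are positive integers $\tau_k=o(k)$ such that for every string $a$, and every string $w$ of length $k$, some string $\xi$ of length at most $\tau_k$ satisfies
\[
P(a\xi w)\ge2^{-\tau_k}P(a)P(w).
\]

The main example is an {\it irreducible hidden Markov source}. Here a state $z$, from a finite set of size $S$, emits a letter and moves to a new state according to a fixed kernel. The state chain is irreducible, possibly periodic, and starts from its stationary distribution $\pi$. To verify (D), choose a state $z$ whose conditional probability after $a$ is at least $1/S$, and a state $z'$ with $P(w|z')\ge P(w)$. Let $\xi$ be a string emitted along a shortest path of positive probability from $z$ to $z'$. This gives (D) with a constant $\tau_k$. Moreover, $P(w|z)\le P(w)/\pi(z)$, so that
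\begin{equation}
\label{upper}
P(aw)\le C\,P(a)P(w),\qquad C=1/\min_z\pi(z).
\end{equation}
By subadditivity, (\ref{renyi}) is then a limit. Condition (D) also holds, directly from the definition, for every $\psi$--mixing source.

\begin{theorem}
Let $P$ be stationary and ergodic with positive entropy rate, and let $\lambda>0$.
\begin{itemize}
\item[(a)] Almost surely, $\limsup_{n}\rho_\lambda(X^n)\le H_{1/(1+\lambda)}$.
\item[(b)] If $P$ satisfies (D), then almost surely, $\lim_{n}\rho_\lambda(X^n)=H_{1/(1+\lambda)}$.
\end{itemize}
\end{theorem}

This is the R\'enyi version of the third fact recalled in the Introduction. Part (a) needs no mixing. Together with Theorem 2, it says that on each of these sources the LF encoder asymptotically needs no more than the upper R\'enyi entropy rate. Theorem 5 is the case $\beta=1$ of Theorem 8, which is proved in Section 3.

Unlike in the Shannon case, part (b) cannot hold for all ergodic sources, and no other definition would remedy this.

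\begin{theorem}
Let $\alpha=2$ and $\lambda>0$. There are no functions $F_n$ such that $F_n(X^n)\to H_{1/(1+\lambda)}$ in probability for every stationary ergodic source of positive entropy rate for which (\ref{renyi}) is a limit.
\end{theorem}

\noindent{\it Proof.}
Let $K_1=1$ and $K_{i+1}\ge2K_i$ be integers to be chosen. A cycle of type $i$ consists of $K_i$ fair bits followed by $3K_i$ zeros. For $1\le j\le\infty$, let $P_j$ be the stationary source made of independent cycles, where each type $i\le j$ has probability proportional to $2^{-i}/K_i$. The fraction of time spent in type $i$ is proportional to $2^{-i}$. Each $P_j$ is ergodic, being driven by an irreducible positive recurrent chain, and its entropy rate is at least $1/4$.

For finite $j$, the source $P_j$ is an irreducible hidden Markov source. Since $\sum_i2^{K_i}2^{-2K_i}\le1$, induction shows that at most $2^{k/2}$ concatenations of cycles have total length $k$. So only $O(2^{k/2})$ strings of length $k$ are possible, and the R\'enyi entropy rate is at most $1/2$.

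For $P_\infty$ and a given $k$, let $i=O(\log k)$ be the first index with $K_i\ge2k$. With probability at least $2^{-i-3}$, the first $k$ letters lie in the fair part of a cycle of type $i$. Every string of length $k$ thus has probability at least $2^{-k-i-3}$, and (\ref{renyi}) is a limit equal to $1$.

Suppose that $\{F_n\}$ exists. Having chosen $K_1,\ldots,K_j$, choose $n_j\ge j$ with $P_j\{F_{n_j}<3/4\}>1/2$, and then choose $K_{j+1}\ge\max\{2K_j,n_j\}$. Under $P_\infty$, the initial cycle has type above $j$ with probability $2^{-j}$, and each later cycle has such a type with probability at most $2^{1-j}/K_{j+1}$. The sources $P_j$ and $P_\infty$ can be coupled to agree until such a cycle occurs. Their distributions of $X^{n_j}$ are therefore within $3\cdot2^{-j}$ in total variation. Hence $F_n$ does not tend to $1$ in probability under $P_\infty$, a contradiction. $\Box$

\subsection{The Accumulated Backlog}

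The effective rate treats each phrase separately. If the excess is carried over from one phrase to the next, we obtain the backlog
\[
W_0=0,\qquad W_i=\max\{0,\,W_{i-1}+L_i-R\ell_i\}.
\]
This recursion disregards the timing of the bits within a phrase. Let $\bar M_E=\frac1c\sum_{i=1}^c2^{\lambda W_i}$. The next theorem applies, for example, to memoryless sources of positive entropy and to Markov sources with positive transition probabilities.

\begin{theorem}
Let $P$ be stationary and ergodic with positive entropy rate. Suppose that for some constant $C$ and all strings $a,w$,
\begin{equation}
\label{twosided}
C^{-1}P(a)P(w)\le P(aw)\le C\,P(a)P(w).
\end{equation}
Then the following hold almost surely.
\begin{itemize}
\item[(a)] If $R>H_{1/(1+\lambda)}$, then $\bar M_{\LF}\to1$.
\item[(b)] If $R<H_{1/(1+\lambda)}$, then $\bar M_E\to\infty$ for every IL FS encoder $E$.
\item[(c)] If $\lambda<1$ and $R<H_{1-\lambda}$, then $\bar M_{\LZ}$ is unbounded.
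\end{itemize}
\end{theorem}

The proof uses a lemma that will be needed again in Section 3. It holds for a source over any finite alphabet.

\begin{lemma}
Let $V$ be a set of non--empty strings of length at most $D$. Suppose that after every finite past of positive probability, the source continues with a member of $V$ with conditional probability at least $\sigma$. If $J$ is an integer with $J\sigma\ge2D|V|$, then with probability at least $1-e^{-J\sigma/8}$, some member of $V$ is among the first $JD$ phrases.
\end{lemma}

\noindent{\it Proof.}
Let $t_1=0$, and let $t_{j+1}$ be the first time, not earlier than $t_j+D$, at which a phrase ends. These are stopping times, and at most $D$ phrases end in $(t_j,t_{j+1}]$. Trial $j$ succeeds if a member of $V$ begins just after $t_j$. The outcome is known at time $t_{j+1}$, and success has conditional probability at least $\sigma$ given the past up to $t_j$. By comparison with a binomial variable and the Chernoff bound, the first $J$ trials include at least $J\sigma/2\ge D|V|$ successes, except with probability at most $e^{-J\sigma/8}$.

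In that case, a single $v\in V$ appears at the beginning of $D$ of these trials. If $v$ were not among the first $JD$ phrases, the $D$ phrases that open these trials would be distinct, non--empty, proper prefixes of $v$. But $v$ has fewer than $D$ such prefixes. $\Box$

\medskip\noindent{\it Proof of Theorem 7.}
Condition (\ref{twosided}) implies (D), and $\bar M_E\ge M_E(R)/c$. Part (b) therefore follows from Theorem 5, (\ref{fsconv}) and (\ref{gap}). Part (c) follows from Theorem 5 and the last paragraph of the proof of Theorem 4.

For part (a), let $\calF_i$ be generated by the first $i$ phrases, and let $Z_i^+$ be the function $Z^+$ for these phrases. By Theorem 5(a) and (\ref{gap}), there is a constant $\eta\in(0,1)$ such that almost surely $Z_i^+(R)\le i^{1-\eta}$ for all large $i$.

At least two letters have positive probability, so by (\ref{twosided}) the conditional probability of any letter is bounded away from $1$. The strings with $P(w)>i^{-1+\eta/2}$ thus have length at most $D=O(\log i)$, and their number is polynomial in $i$. Apply Lemma 2 to each non--empty one, with $V=\{w\}$, $\sigma=i^{-1+\eta/2}/C$ and $J=\lfloor i/D\rfloor$. By the Borel--Cantelli lemma, almost surely for all large $i$, all of these strings are among the first $i$ phrases. Each possible next phrase then has conditional probability at most $Ci^{-1+\eta/2}$.

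The count that proved (\ref{direct}) also bounds the sum of $2^{\lambda(L-R\ell)}$ over all possible next phrases. Consequently, for a suitable constant $C'$, the event
\[
G_i=\left\{\bE\{2^{\lambda(L_{i+1}-R\ell_{i+1})}\,|\,\calF_i\}\le C'i^{-\eta/2}\right\}\in\calF_i
\]
occurs almost surely for all large $i$.

Fix $i_0$ with $C'i_0^{-\eta/2}\le1/2$. For $i\ge i_0$, let $Y_i$ equal $2^{\lambda W_i}-1$ on $G_{i_0}\cap\cdots\cap G_{i-1}$ and zero elsewhere. The variable $Y_{i_0}$ is bounded. Since $2^{\lambda W_{i+1}}-1\le2^{\lambda W_i}2^{\lambda(L_{i+1}-R\ell_{i+1})}$, we have
\[
\bE Y_{i+1}\le C'i^{-\eta/2}(1+\bE Y_i).
\]
Thus $\bE Y_i$ is bounded, and then the same inequality gives $\bE Y_i=O(i^{-\eta/2})$. It follows that $\sum_iY_i/i<\infty$ almost surely, and by Kronecker's lemma the averages of $Y_i$ tend to zero. This proves (a) on the event $\bigcap_{i\ge i_0}G_i$, whose probability tends to $1$ as $i_0\to\infty$. $\Box$

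\section{Extension to Coding with Side Information}

Suppose now that a sequence $u^n$, over an alphabet $\calU$ of any finite size $\beta$, is available to both the encoder and the decoder. The functions $f$ and $g$ of an FS encoder may depend on $u_t$. The encoder is IL if the input is determined by the side information, the output, and the initial and final states.

As in \cite{Ziv85}, \cite{Merhav16}, we parse the sequence of pairs $(x_t,u_t)$ incrementally. A class now consists of the phrases with the same side information string $u$. With this meaning of $c_u$, let $\rho_\lambda(x^n|u^n)$ be the root of $Z(R)=c$. The LF encoder is unchanged, since a decoder that knows the length of a phrase can read the class of its parent from the side information. Causal phrase encoders and universal type classes are defined as before, with phrases and sequences of pairs.

For a stationary source of pairs and for $p,q>0$, let
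\begin{equation}
S_k(p,q)=\sum_{u\in\calU^k}\Big[\sum_{x\in\calX^k}P(x,u)^q\Big]^p,\qquad
\Pi(p,q)=\limsup_{k\to\infty}\frac{\log S_k(p,q)}{k}.
\end{equation}
Some string has probability at least $(\alpha\beta)^{-k}$, so $S_k\ge(\alpha\beta)^{-kpq}$ and $\Pi$ is finite. The upper rate of Arimoto's conditional entropy \cite{Arimoto77} is
\[
H_{1/(1+\lambda)}(X|U)=\frac1\lambda\,\Pi\Big(1+\lambda,\frac1{1+\lambda}\Big).
\]

\begin{theorem}
Theorems 1, 2 and 3 hold with side information, with $\rho_\lambda(x^n|u^n)$ in place of $\rho_\lambda(x^n)$. If the source of pairs is stationary and ergodic with positive entropy rate, then almost surely
\[
\limsup_{n\to\infty}\rho_\lambda(X^n|U^n)\le H_{1/(1+\lambda)}(X|U).
\]
If it also satisfies (D), then $\rho_\lambda(X^n|U^n)\to H_{1/(1+\lambda)}(X|U)$ almost surely.
\end{theorem}

For example, let $X$ be i.i.d.\ and uniform, and let $U$ be the output of a channel fed by $X$, such that the pairs form an irreducible hidden Markov source. Gallager's function \cite{Gallager68} for $k$ channel uses is then $k\lambda\log\alpha-\log S_k(1+\lambda,1/(1+\lambda))$. Hence $\lambda[\log\alpha-\rho_\lambda(X^n|U^n)]$ converges to its per--letter limit.

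The lower bound in Theorem 8 is part of a more general law for the sizes of the classes. Let
\[
G_p(\theta)=\sum_uc_u^p\,2^{-\theta|u|},
\]
and let $\theta_n(p,q)$ be the real root of $G_p(\theta)=c^{pq}$. For $p=1+\lambda$ and $q=1/p$, this root is $\lambda\rho_\lambda(x^n|u^n)$.

\begin{theorem}
Let $p,q>0$.
\begin{itemize}
\item[(a)] If the source of pairs is stationary and satisfies (D), then $\liminf_n\theta_n(p,q)\ge\Pi(p,q)$ almost surely.
\item[(b)] If it is an irreducible hidden Markov source of positive entropy rate, then $\theta_n(p,q)\to\Pi(p,q)$ almost surely.
\end{itemize}
\end{theorem}

We point out two consequences of part (b). First, take $\beta=1$ and $p=1$. The root $\theta$ of
\[
\sum_{i=1}^c2^{-\theta\ell_i}=c^q
\]
converges to $(1-q)H_q$ for every $q>0$, $q\ne1$. So the phrase lengths also determine the R\'enyi entropy rates of orders above $1$.

Second, consider a memoryless source of pairs with positive entropy, and let $p=1+\lambda$. Then $\Pi(p,q)=\log S_1(p,q)$ is strictly decreasing in $q$ and vanishes at some $q^*\in[1/p,1]$. Applying (b) on both sides of $q^*$ gives $G_p(0)=c^{pq^*+o(1)}$. The conditional measure of \cite[Section 3]{Merhav16} therefore satisfies, almost surely,
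\[
\frac{c}{n\lambda}\log\Big[\frac1c\sum_uc_u^{1+\lambda}\Big]\longrightarrow H(X,U)\,\frac{pq^*-1}{\lambda}.
\]
If $X$ is a fair bit independent of $U$, then $t=pq^*$ solves $t-1=\lambda/[1+H_t(U)]$, and this limit is $[1+H(U)]/[1+H_t(U)]$. It exceeds one bit whenever $U$ is not uniform on its support, so it is not a conditional entropy of $X$. The limit of $\rho_\lambda(X^n|U^n)$ in this example is exactly one bit.

In the proofs we use the Lempel--Ziv convergence theorem \cite[Section II.2]{Shields96}: for a stationary ergodic source of entropy rate $h$, almost surely $(c\log n)/n\to h$. When $h>0$, it gives
\begin{equation}
\label{nc}
n=c^{1+o(1)}.
\end{equation}

\noindent{\it Proof of Theorem 8.}
The proofs of Lemma 1 and Theorems 1--3 were written for general $\beta$, and they apply as they stand. The lower bound on $\rho_\lambda(X^n|U^n)$ under (D) is Theorem 9(a) with $p=1+\lambda$ and $q=1/p$.

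For the upper bound, take the same $p$ and $q$. For strings $x,u$ of equal length with $P(x,u)>0$, let
\[
Q(x|u)=\frac{P(x,u)^q}{\sum_{x'}P(x',u)^q}.
\]
Since $1-q\lambda=q$, we have $\bE\{Q(X^k|U^k)^{-\lambda}\}=S_k(p,q)$. For $R>H_{1/(1+\lambda)}(X|U)$, the stationary sequence
\[
\Phi_t=\sum_{k\ge1}2^{-\lambda Rk}\,Q(X_t^{t+k-1}|U_t^{t+k-1})^{-\lambda}
\]
therefore has a finite mean. The members of class $u$ have distinct $x$--parts, so their values of $Q(x|u)$ add up to at most $1$. By Jensen's inequality, their values of $Q(x|u)^{-\lambda}$ add up to at least $c_u^{1+\lambda}$. Distinct phrases begin at distinct times, and hence
\[
Z(R)\le\sum_{t=1}^n\Phi_t=O(n)
\]
almost surely, by the ergodic theorem. The upper bound follows from (\ref{nc}) and (\ref{crit}). $\Box$

\medskip\noindent{\it Proof of Theorem 9(a).}
Fix $\theta<\Pi(p,q)$. We show that almost surely $G_p(\theta)>c^{pq}$ for all large $c$. We first select a set of nearly equiprobable strings that accounts for most of $S_k$ on the exponential scale. We then show that all long concatenations of these strings become phrases, once short gaps are inserted.

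{\it Step 1: selecting the strings.}
For a set $B$ of strings of pairs, all of the same length, let $B(u)$ be the subset with side information $u$, and let $N(B)=\sum_u|B(u)|^p$. Let $B_m$ be the set of strings $w$ of length $k$ with $2^{-m}<P(w)\le2^{1-m}$. Split the inner sum of $S_k$ into the parts $B_1,\ldots,B_M$ and the remainder. This gives
\[
S_k\le(M+1)^p\Big[\sum_{m=1}^M2^{(1-m)pq}N(B_m)+\beta^k\alpha^{kp}2^{-Mpq}\Big].
\]
Let $M$ be a sufficiently large constant multiple of $k$. Since $S_k\ge(\alpha\beta)^{-kpq}$, the last term then contributes at most $S_k/2$ for large $k$. Hence some $m$ satisfies $\log N(B_m)\ge pqm+\log S_k-O(\log k)$. For some $\delta>0$ and arbitrarily large $k$, we can thus find $B=B_m$ with
\begin{equation}
\label{level}
\log N(B)\ge pqm+(\theta+\delta)k.
\end{equation}
Write $\tau=\tau_k$ and $\gamma=(\alpha\beta)^{\tau+1}$, which bounds the number of strings of length at most $\tau$. Since $\tau_k=o(k)$, we can fix $k$, $m$ and $B$ satisfying (\ref{level}) and
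\begin{equation}
\label{slack}
\delta k\ge|\theta|\tau+(p+1)\log\gamma+pq(\tau+2+\log\gamma)+1.
\end{equation}
Put $b=m+\tau+2+\log\gamma$.

{\it Step 2: the concatenations become phrases.}
A {\it padding} of $(w_1,\ldots,w_r)\in B^r$ is a string $\xi_1w_1\xi_2w_2\cdots\xi_rw_r$ in which every $\xi_j$ has length at most $\tau$. There are at most $\gamma^r$ gap patterns $\xi=(\xi_1,\ldots,\xi_r)$, and each padding has length between $kr$ and $D=(k+\tau)r$. By $r$ applications of (D), after any past, the source continues with a padding of a given tuple with probability at least $\sigma=2^{-(m+\tau)r}$.

Apply Lemma 2 to the set of these paddings, with $J=(2\gamma)^r/\sigma$. When $2^r\ge2D$, its hypothesis holds and $JD\le2^{br}$. The probability of failure for some tuple is at most $|B|^r\exp\{-(2\gamma)^r/8\}$, which is summable in $r$. So almost surely, for all large $r$, every tuple in $B^r$ has a padding among the first $2^{br}$ phrases.

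{\it Step 3: counting.}
Let $c$ be large and $r=\lfloor(\log c)/b\rfloor$. For a gap pattern $\xi$, let $A_\xi\subseteq B^r$ consist of the tuples whose padding by $\xi$ is among the first $c$ phrases. By Step 2, these sets cover $B^r$. Hence $|B^r(u)|^p\le\gamma^{rp}\sum_\xi|A_\xi(u)|^p$ for every $u$, and so
\[
N(B)^r=N(B^r)\le\gamma^{r(p+1)}\max_\xi N(A_\xi).
\]
For a fixed $\xi$, distinct tuples have distinct paddings, and two paddings are in the same class exactly when the tuples have the same side information. Therefore
\[
G_p(\theta)\ge2^{-\theta kr-|\theta|\tau r}\max_\xi N(A_\xi).
\]
Combining the last two inequalities with (\ref{level}) and (\ref{slack}), we obtain $\log G_p(\theta)\ge r(pqb+1)$. For large $r$, this exceeds $pqb(r+1)>pq\log c$, as required. $\Box$

\medskip\noindent{\it Proof of Theorem 9(b).}
The source satisfies (D), so only the upper bound is needed. As in the analysis of the height of a digital search tree \cite{Pittel85}, we use the fact that the prefixes of a phrase must have occurred repeatedly.

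Fix $\epsilon>0$ and let $j=\lceil4/\epsilon\rceil+1$. By (\ref{upper}), a string $v$ occurs at $j$ specified disjoint locations with probability at most $[CP(v)]^j$. Sum this over the at most $n^j$ choices of locations, the at most $n$ lengths, and the strings of each length with $P(v)<n^{-1-\epsilon}$. The probability that some such string has $j$ disjoint occurrences among the first $n$ letters is at most
\[
C^jn^{j+1}n^{-(1+\epsilon)(j-1)}\le C^jn^{-2}.
\]
Almost surely, this happens for only finitely many $n$.

If a phrase has length $k>j$, its prefix $v$ of length $k-j$ begins at least $j$ distinct phrases. For large $n$, it follows that $P(v)\ge n^{-1-\epsilon}$. Thus, if $|u|>j$ and $u'$ is $u$ without its last $j$ letters,
\[
c_u\le\alpha^j\sum_x\,[n^{1+\epsilon}P(x,u')]^q.
\]
For $\theta>\Pi(p,q)$, this yields
\[
G_p(\theta)\le O(1)+(\beta\alpha^p2^{-\theta})^j\,n^{(1+\epsilon)pq}\sum_{k\ge1}S_k(p,q)2^{-\theta k}=O\big(n^{(1+\epsilon)pq}\big).
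\]
Letting $\epsilon\to0$ along a sequence and using (\ref{nc}), we get $G_p(\theta)\le c^{pq+o(1)}$ almost surely.

Finally, let $\delta>0$. The classes of length $k$ contribute at most $(\beta\alpha^p2^{|\theta|})^k$ to $G_p(\theta+\delta)$. For a small constant $\kappa>0$ and large $c$, those with $k\le\kappa\log c$ therefore contribute at most $c^{pq/2}$ in total. The others contribute at most $c^{-\delta\kappa}G_p(\theta)$. Hence $G_p(\theta+\delta)<c^{pq}$ for large $c$, that is, $\theta_n(p,q)<\theta+\delta$. $\Box$

\section{Summary and Conclusion}

We have shown that the root of $\sum_kc_k^{1+\lambda}2^{-\lambda Rk}=c$ plays for the R\'enyi entropy the role that $(c\log c)/n$ plays for the Shannon entropy. For the effective rate along the incremental parsing, it is asymptotically a lower bound for FS encoders on every sequence, and for causal phrase encoders on most of every universal type class. It is attained for all $\lambda$ at once by sending the length of each phrase first, and in general it is not attained by LZ78. For ergodic sources of positive entropy rate that satisfy (D), it converges almost surely to the upper R\'enyi entropy rate, and with side information, to Arimoto's conditional rate.

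For individual sequences, our direct theorem concerns the excess of each phrase separately. We proved that the LF encoder also controls the accumulated backlog only under condition (\ref{twosided}), and we leave open whether this holds for every irreducible hidden Markov source.

\end{document}
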